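# Multi-slots Online Matching with High Entropy: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-slots online matching fills several display positions for each arriving user, subject to resource budgets and with an entropy bonus for diversity. Lu, Wu and Zhong (2022) gave a regret bound of order $(\sqrt K+\log T)\sqrt T$ for their algorithm OG-MA, with $K$ resources and $T$ requests in random order. We give a short, self-contained proof of their theorem, with its constants and for every step-size. The key step is to replace each large dual iterate by zero, in the analysis only. This gives a regret inequality that holds for every arrival order, and one martingale estimate bounds both of its random terms. The proof uses no strong duality, no optimization over subsets of the requests and no bound on the dual iterates. It also sharpens the regret to $\mathcal O(\sqrt{KT})$.

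## 1. Introduction

An advertising or recommendation system usually shows several items on a page. The positions receive different amounts of attention, the items draw on limited budgets, and the platform wants variety in what is shown. Lu et al. (2022) model this as online matching with $N$ slots and an entropy regularizer. Their algorithm, Online subGradient descent for Multi-slots Allocation (OG-MA), keeps a price for each resource. It finds the best fractional allocation at the current prices, rounds it at random, and takes a gradient step on the prices. Their main result, Theorem 5.3, bounds its regret in the random permutation model.

The difficulty in this model is that the requests still to come are a biased sample of the whole. In a primal-dual analysis the bias is multiplied by the current prices, and OG-MA puts no cap on its prices. Lu et al. get around this by comparing the algorithm with the optimum of the remaining requests. They then have to study the optimal values and optimal dual solutions of all these random sub-instances.

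### 1.1. Our Contribution

We show that the sub-instances can be dispensed with. Suppose that a request is worth at most $C$ and that each resource has budget at least $\underline b$ per round. There are two cases.

- If the prices sum to at most $C/\underline b$, they amplify the bias by at most that factor.
- If they sum to more, one round's budget is worth more at these prices than any request. Comparison with the null allocation then suffices, and the bias does not enter at all.

So it is enough to compare with one fixed offline optimum. Together with the standard gradient descent inequality, this gives the regret bound.

We also verify the two subroutines of OG-MA directly, by partial sums instead of KKT conditions. Hence no statement of Lu et al. is assumed. Apart from elementary inequalities, the only external result used is Hoeffding's lemma for a single bounded random variable.

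## 2. Related Work

Table 1 compares the closest analyses in the random permutation model.

*Table 1: How analyses of dual algorithms handle random order.*

| Papers | Prices | Compared with | Regret in $T$ |
|---|---|---|---|
| Agrawal & Devanur (2015) | Confined to a ball | One offline optimum | $\sqrt T$ |
| Li et al. (2020); Gao et al. (2023) | Uncapped | Sub-instance optima | $\sqrt T\log T$ |
| Lu et al. (2022) | Uncapped | Sub-instance optima | $\sqrt T\log T$ |
| This paper | Uncapped | One offline optimum | $\sqrt T$ |

Li et al. (2020) used sub-instances to analyze dual subgradient descent for linear programs, allowing constraint violation. Gao et al. (2023) improved the dependence on $K$. The proof of Lu et al. (2022) follows this line. It bounds the optimal duals of sub-instances (their Lemma F.1), and then the optimal values by strong duality and a tail bound (Lemma F.3). It imports bounds on the iterates and on the depletion time from Balseiro et al. (2020) (Lemma F.2). Our proof needs none of these three lemmas.

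Two of our ingredients are borrowed. Comparing with a fixed offline optimum and estimating its mean over the remaining requests is the method of Agrawal & Devanur (2015) and Gupta & Molinaro (2016). Their algorithms keep the prices in a ball or a simplex, and need an estimate of the optimum or of a trade-off parameter to set the scale. Paying for early depletion by a suitable comparison point in the gradient descent inequality is taken from Balseiro et al. (2023), who use it for i.i.d. and several other input models.

What we add is the truncation, which makes the first method apply to uncapped prices. Its threshold $C/\underline b$ is the familiar Slater bound on an *optimal* dual solution, which also underlies Lemma F.1 of Lu et al. We apply the same comparison to each iterate.

For the subroutines, Lim & Wright (2016) showed that Bregman projection onto a permutahedron reduces to isotonic optimization, which is what pooling solves. The swapping procedure is a randomized form of the classical transfer argument for majorization (Hardy et al., 1934). We prove what we need about both.

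## 3. Problem Formulation

There are $A$ advertisements, $K\ge1$ resources with total budget $T\mathbf B$, and $N$ slots with capacities $1\ge c_1\ge\dots\ge c_N>0$. Put $|c|=\sum_i c_i$, and $c_i=0$ for $i>N$.

Request $t$ has a set of candidate advertisements, revenues $\mathbf r_t\in\mathbb R_+^A$ and costs $\mathbf M_t\in\mathbb R_+^{A\times K}$. As in Lu et al., at least $N$ candidates have zero revenue and zero cost. Filling the slots with them is the *null allocation*.

A fractional matching is a matrix $\mathbf X\in[0,1]^{A\times N}$ supported on the candidates, with column sums $1$ and row sums at most $1$. Let $\mathcal Y_t$ be the set of resulting impression vectors $\mathbf y=\mathbf X\mathbf c$. Such a vector consumes $\mathbf M_t^\top\mathbf y$ and earns $\mathbf r_t^\top\mathbf y+\alpha\mathcal H(\mathbf y)$. Here $\alpha>0$, $\mathcal H(\mathbf y)=-\sum_a y_a\log y_a$, and logarithms are natural.

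Adding the constant $\alpha|c|\log|c|$ to every reward does not change the regret, so we work with

$$
f_t(\mathbf y)=\mathbf r_t^\top\mathbf y+\alpha|c|\,\mathcal H(\mathbf y/|c|).\tag{1}
$$

The offline optimum is

$$
R^*=\max\Big\{\sum_{t=1}^T f_t(\mathbf y_t):\ \mathbf y_t\in\mathcal Y_t,\ \sum_{t=1}^T\mathbf M_t^\top\mathbf y_t\le T\mathbf B\Big\}.
$$

Following Lu et al., an algorithm is credited with the reward of its fractional decision $\widetilde{\mathbf y}_t$ and is charged for the consumption of its rounded decision. Its regret is

$$
\mathrm{Regret}=R^*-\mathbb E\sum_{t=1}^T f_t(\widetilde{\mathbf y}_t),
$$

where the expectation is over the arrival order and the rounding.

## 4. Multi-Slots Online Algorithm

We recall OG-MA. It has step-size $\eta>0$ and starts from $\boldsymbol\lambda_1=\mathbf 0$. Round $t$ has three steps.

1. Compute a proposal $\hat{\mathbf y}_t$ by EPP (below), and put $\hat{\mathbf q}_t=\mathbf M_t^\top\hat{\mathbf y}_t$.
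2. If $\sum_{s<t}\widetilde{\mathbf q}_s+\hat{\mathbf q}_t\le T\mathbf B$, *accept*: set $\widetilde{\mathbf y}_t=\hat{\mathbf y}_t$ and round it by RSA (below). Otherwise *reject* and use the null allocation. In either case $\widetilde{\mathbf q}_t$ denotes the realized consumption.
3. Put $\mathbf g_t=\mathbf B-\hat{\mathbf q}_t$ and $\boldsymbol\lambda_{t+1}=(\boldsymbol\lambda_t-\eta\mathbf g_t)^+$, where $(\cdot)^+$ is the coordinatewise positive part.

**Efficiency Pooling Projection (EPP).** Let $v_a=\exp\big((\mathbf r_t-\mathbf M_t\boldsymbol\lambda_t)_a/\alpha\big)$, and number the candidates so that $v_1\ge\dots\ge v_n$. The efficiency of a block $I$ of consecutive indices is $E(I)=\sum_{a\in I}v_a\big/\sum_{a\in I}c_a$.

Start from the blocks $\{1\},\dots,\{N\}$ and, if $n>N$, the block $\{N+1,\dots,n\}$, whose efficiency is $+\infty$. While some block $I$ and its right neighbor $J$ satisfy $E(I)\le E(J)$, merge them. Output $\hat y_a=v_a/E(I)$ for $a\in I$.

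**Roulette Swapping Allocation (RSA).** Start with candidate $a$ in position $a$ and with $z_a=c_a$. For $j=1,\dots,n$, put

$$
d=\hat y_j-z_j,\qquad S=\{s<j:z_s>\hat y_s\},\qquad D=\sum_{s\in S}(z_s-\hat y_s).
$$

If $d\le0$, do nothing. Otherwise use fresh randomness to swap the position of $j$ with that of at most one $s\in S$, choosing $s$ with probability

$$
p_s=\frac{d}{z_s-z_j}\cdot\frac{z_s-\hat y_s}{D}.\tag{2}
$$

Then replace $z_s$ by $z_s-p_s(z_s-z_j)$ for every $s\in S$, and $z_j$ by $\hat y_j$. At the end, the first $N$ positions are displayed.

## 5. Regret Analysis

We first record what the subroutines compute, and then state the regret bound.

### 5.1. The Correctness of EPP and RSA

**Theorem 5.1.** *RSA is well defined, and its expected impression vector is $\hat{\mathbf y}_t$. In particular, $\hat{\mathbf y}_t\in\mathcal Y_t$. Moreover, $\hat{\mathbf y}_t$ maximizes $f_t(\mathbf y)-\boldsymbol\lambda_t^\top\mathbf M_t^\top\mathbf y$ over $\mathcal Y_t$.*

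*Proof sketch.* Merging can only lower the partial sums of the allocation. They therefore stay below those of $\mathbf c$, with equality at the ends of blocks. The equalities give optimality, and the inequalities make the swaps feasible. The full proof is in Appendix A.

### 5.2. Regret Bound

The hypotheses are those of Lu et al.

**Assumption 5.2.**

(i) The $T$ requests are fixed in advance and arrive in uniformly random order.

(ii) $\|\mathbf r_t\|_\infty\le\overline r$, and $\|\mathbf M_t^\top\mathbf y\|_\infty\le\overline m$ for all $\mathbf y\in\mathcal Y_t$.

(iii) $0<\underline b\le B_k\le\overline b$ for all $k$.

Put

$$
C=|c|(\overline r+\alpha\log A),\qquad \Lambda=C/\underline b,\qquad G=\max\{\overline m,\overline b\}.
$$

Since $\mathbf y/|c|$ is a probability vector, (1) gives $0\le f_t\le C$ on $\mathcal Y_t$.

**Theorem 5.3.** *Under Assumption 5.2, for every $\eta>0$, OG-MA satisfies*

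$$
\mathrm{Regret}\le\frac{KG^2}{2}\eta T+\frac{\Lambda^2}{2\eta}+C+3\overline m\Lambda\sqrt{\frac{T\log(K+1)}{2}}.\tag{3}
$$

*It also satisfies the bound of Lu et al. (2022, Theorem 5.3):*

$$
\mathrm{Regret}\le\frac{K(\overline m^2+\overline b^2)}{2}\eta T+\frac{C^2}{\underline b^2\eta}+KC\log T+2\sqrt2\,\overline m\frac{C}{\underline b}\sqrt T\log T+\Big(K+2\frac{\overline m}{\underline b}\Big)C.\tag{4}
$$

*Proof sketch.* Truncation and the gradient descent inequality bound the loss on every sample path. The bound consists of the first three terms of (3), a sampling error and a rounding error. One martingale estimate controls both errors and gives the last term. The full proof is in Appendix B.

With $\eta=\Lambda/(G\sqrt{KT})$, the inequality $\log(K+1)\le K\log2$ turns (3) into $\mathrm{Regret}\le C+3G\Lambda\sqrt{KT}$.

*Remark 5.4.* Lu et al. write the rejected decision as $\mathbf 0$. We read it as the null allocation, which is the zero decision of their Appendix F. One could instead give it reward $0$ before the shift in (1). The proof only needs a rejection to earn a nonnegative amount after the shift, so it is unchanged when $|c|\ge1$. When $|c|<1$, it applies without the shift, with $C+\alpha|c|\log(1/|c|)$ in place of $C$.

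In that last case some correction to $C$ is necessary. Take $T=K=N=\alpha=\overline r=1$, zero revenues, $c_1=\eta=\varepsilon$ and $B_1=1/4$, with one null advertisement and one of cost $1/\varepsilon$. The proposal is rejected and the regret is at least $\varepsilon\log(1/\varepsilon)$, while the right side of (4) is $\mathcal O(\varepsilon)$.

## 6. Conclusion

Truncating the prices in the analysis reduces the regret bound for OG-MA to one deterministic inequality and one martingale estimate. The argument of Appendix B uses only bounded nonnegative rewards and costs, a null action, exact best responses and unbiased rounding. It therefore applies to other reward functions as well.

## A. Proof of Theorem 5.1

We drop the index $t$ and write $y(j)=y_1+\dots+y_j$ for partial sums.

**Partial sums.** At each stage of EPP, define $y_a=v_a/E(I)$ for $a$ in block $I$. Initially $y_a=c_a$. The efficiency of a merged block lies between those of its two parts. A merge therefore weakly lowers $\mathbf y$ on the left part, weakly raises it on the right part, and preserves their total. No partial sum increases, so

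$$
\hat y(j)\le c(j)\quad\text{for all }j,\qquad\text{with equality when }j\text{ ends a block}.\tag{5}
$$

The final efficiencies decrease from left to right and the first is finite, so every $\hat y_a$ is positive. The sequence $\hat y_a$ is also nonincreasing. Within a block it is proportional to $v_a$, and at a block end $j<n$, (5) gives $\hat y_j\ge c_j\ge c_{j+1}\ge\hat y_{j+1}$.

**Optimality.** Up to an additive constant and the factor $\alpha$, the objective is the concave function $\phi(\mathbf y)=\sum_a y_a\log(v_a/y_a)$. Its partial derivatives at $\hat{\mathbf y}$ are $w_a=\log E(I)-1$ for $a\in I$.

Every $\mathbf y\in\mathcal Y$ satisfies $y(n)=|c|$. It also satisfies $y(j)\le c(j)$, because $j$ advertisements fill at most one unit of each slot and at most $j$ units in total. By concavity and summation by parts,

$$
\phi(\mathbf y)-\phi(\hat{\mathbf y})\le\sum_a w_a(y_a-\hat y_a)=\sum_{j<n}(w_j-w_{j+1})\big(y(j)-\hat y(j)\big)\le0.
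$$

Indeed, $w_j-w_{j+1}$ vanishes unless $j$ ends a block. In that case it is positive, and $y(j)\le c(j)=\hat y(j)$.

**Rounding.** We claim that before step $j$ of RSA:

- $\mathbf z$ is the expected impression vector, so its entries sum to $|c|$;
- $z_a\ge\hat y_a$ for $a<j$, and $z_a=c_a$ for $a\ge j$.

This holds for $j=1$, and a step with $d\le0$ preserves it. Suppose $d>0$. The claim and (5) give $D-d=c(j)-\hat y(j)\ge0$. For $s\in S$ we have $z_s>\hat y_s\ge\hat y_j$, so $z_s-z_j>d$. Hence the numbers (2) are nonnegative and sum to at most $1$.

The swap is drawn independently of the current positions. In expectation it therefore moves

$$
p_s(z_s-z_j)=\frac dD(z_s-\hat y_s)
$$

impressions from $s$ to $j$. Candidate $j$ gains exactly $d$, and each $s$ keeps at least $\hat y_s$. This proves the claim for $j+1$.

After the last step, $\mathbf z\ge\hat{\mathbf y}$ and the two vectors have the same sum, so they are equal. Thus $\hat{\mathbf y}$ is an average of impression vectors of integral matchings, and it lies in $\mathcal Y$. ∎

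## B. Proof of Theorem 5.3

Fix an offline optimum before the order is drawn. Let $\mathbf y_t^*$ be its decision for the request that arrives at time $t$, and put $\mathbf q_t^*=\mathbf M_t^\top\mathbf y_t^*$. Let $\tau$ be the first round with a rejection, or $T$ if there is none. Define the *truncated prices* and the *rounding error* by

$$
\boldsymbol\pi_t=\begin{cases}\boldsymbol\lambda_t&\text{if }t\le\tau\text{ and }\|\boldsymbol\lambda_t\|_1\le\Lambda,\\ \mathbf 0&\text{otherwise,}\end{cases}
\qquad\quad
\mathbf W=\sum_{t<\tau}(\widetilde{\mathbf q}_t-\hat{\mathbf q}_t).
$$

### Part 1. An inequality for every sample path

By Theorem 5.1, at prices $\boldsymbol\lambda_t$ the proposal is at least as good as both the null allocation and $\mathbf y_t^*$. Hence

$$
f_t(\hat{\mathbf y}_t)+\boldsymbol\lambda_t^\top\mathbf g_t\ \ge\ \max\big\{\boldsymbol\lambda_t^\top\mathbf B,\ \ f_t(\mathbf y_t^*)-\boldsymbol\lambda_t^\top(\mathbf q_t^*-\mathbf B)\big\}.
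$$

If $\|\boldsymbol\lambda_t\|_1>\Lambda$, the first entry is at least $\underline b\Lambda=C\ge f_t(\mathbf y_t^*)$. Otherwise we use the second entry. In both cases,

$$
f_t(\mathbf y_t^*)-f_t(\hat{\mathbf y}_t)\le\boldsymbol\lambda_t^\top\mathbf g_t+\boldsymbol\pi_t^\top(\mathbf q_t^*-\mathbf B)\qquad(t\le\tau).\tag{6}
$$

Next comes the usual gradient descent estimate (Zinkevich, 2003). Since $\|\mathbf g_t\|_\infty\le G$, every $\mathbf u\ge\mathbf 0$ satisfies

$$
\|\boldsymbol\lambda_{t+1}-\mathbf u\|_2^2\le\|\boldsymbol\lambda_t-\mathbf u\|_2^2-2\eta(\boldsymbol\lambda_t-\mathbf u)^\top\mathbf g_t+\eta^2KG^2.
$$

Summing over $t\le\tau$ gives

$$
\sum_{t\le\tau}\boldsymbol\lambda_t^\top\mathbf g_t\le\frac{KG^2}{2}\eta T+\frac{\|\mathbf u\|_2^2}{2\eta}+\mathbf u^\top\sum_{t\le\tau}\mathbf g_t.\tag{7}
$$

If resource $k$ causes a rejection at time $\tau$, then $W_k+\sum_{t\le\tau}\hat q_{t,k}>TB_k$. Equivalently, $\sum_{t\le\tau}g_{t,k}<W_k-(T-\tau)B_k$. In this case let $\mathbf u$ be $\Lambda$ times the $k$-th unit vector. If there is no rejection, let $\mathbf u=\mathbf 0$. Either way,

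$$
\mathbf u^\top\sum_{t\le\tau}\mathbf g_t\le\Lambda\|\mathbf W^+\|_\infty-C(T-\tau).\tag{8}
$$

All proposals before time $\tau$ are accepted, and rewards lie in $[0,C]$. Together with (6)–(8), this gives

$$
\begin{aligned}
R^*-\sum_{t=1}^Tf_t(\widetilde{\mathbf y}_t)
&\le\sum_{t\le\tau}\big(f_t(\mathbf y_t^*)-f_t(\hat{\mathbf y}_t)\big)+C+C(T-\tau)\\
&\le\frac{KG^2}{2}\eta T+\frac{\Lambda^2}{2\eta}+C+\Lambda\|\mathbf W^+\|_\infty+\sum_{t=1}^T\boldsymbol\pi_t^\top(\mathbf q_t^*-\mathbf B).
\end{aligned}\tag{9}
$$

### Part 2. The two random terms

Put $\kappa=\sqrt{\log(K+1)/2}$. We use the following standard estimate twice.

**Lemma B.1.** *Let $\mathbf Z\in\mathbb R^K$ be a finite sum of martingale differences. Suppose that, given the past, each coordinate of the $j$-th difference lies in an interval of deterministic length $\ell_j$. Then $\mathbb E\|\mathbf Z^+\|_\infty\le\kappa\sqrt V$, where $V=\sum_j\ell_j^2$.*

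*Proof.* Hoeffding's lemma (Hoeffding, 1963) says that a mean-zero variable $\xi$ with values in an interval of length $\ell$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2\ell^2/8}$. Applying it conditionally to each difference gives $\mathbb Ee^{\theta Z_k}\le e^{\theta^2V/8}$. By Jensen's inequality, for $\theta>0$,

$$
\exp\big(\theta\,\mathbb E\|\mathbf Z^+\|_\infty\big)\le1+\sum_k\mathbb Ee^{\theta Z_k}\le(K+1)e^{\theta^2V/8}.
$$

Take logarithms, divide by $\theta$ and minimize over $\theta$. ∎

**Rounding.** Condition on the arrival order. The event $\{t<\tau\}$ and the vector $\hat{\mathbf q}_t$ are determined before the rounding in round $t$. On that event, $\widetilde{\mathbf q}_t\in[0,\overline m]^K$ has conditional mean $\hat{\mathbf q}_t$ by Theorem 5.1. Lemma B.1, applied to the differences $\mathbb I(t<\tau)(\widetilde{\mathbf q}_t-\hat{\mathbf q}_t)$, gives

$$
\mathbb E\|\mathbf W^+\|_\infty\le\kappa\overline m\sqrt T.\tag{10}
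$$

**Sampling.** Given the arrivals and roundings of the first $t-1$ rounds, the next request is uniform among the $s=T-t+1$ that remain. So $\mathbf q_t^*$ has conditional mean

$$
\boldsymbol\mu_t=\frac1s\sum_{j\ge t}\mathbf q_j^*.
$$

Feasibility of the offline optimum says that $\boldsymbol\mu_1\le\mathbf B$. For $j<T$ we have $\boldsymbol\mu_{j+1}-\boldsymbol\mu_j=(\boldsymbol\mu_j-\mathbf q_j^*)/(T-j)$, which is a martingale difference with $\ell_j=\overline m/(T-j)$. Thus Lemma B.1 applies to $\boldsymbol\mu_t-\boldsymbol\mu_1$, with

$$
V\le\overline m^2\sum_{i\ge s}\frac1{i^2}\le\frac{\overline m^2}{s-1/2}.
$$

The vector $\boldsymbol\pi_t\ge\mathbf 0$ is determined by the first $t-1$ rounds, and $\|\boldsymbol\pi_t\|_1\le\Lambda$. Therefore

$$
\mathbb E\,\boldsymbol\pi_t^\top(\mathbf q_t^*-\mathbf B)=\mathbb E\,\boldsymbol\pi_t^\top(\boldsymbol\mu_t-\mathbf B)\le\Lambda\,\mathbb E\|(\boldsymbol\mu_t-\boldsymbol\mu_1)^+\|_\infty\le\frac{\Lambda\kappa\overline m}{\sqrt{s-1/2}}.
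$$

Since $(s-1/2)^{-1/2}\le2(\sqrt s-\sqrt{s-1})$, these bounds sum to at most $2\Lambda\kappa\overline m\sqrt T$. Taking expectations in (9) and using (10) proves (3).

**The bound (4).** If $K\ge T$, then $\mathrm{Regret}\le CT\le KC$, which implies (4). If $K<T$, then $T\ge2$, so $\sqrt{\log T}>3/4$ and

$$
3\kappa\le\frac{3}{\sqrt2}\sqrt{\log T}\le2\sqrt2\log T.
$$

Also $G^2\le\overline m^2+\overline b^2$ and $C\le KC$. Hence (3) implies (4) term by term. ∎
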